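# An Axiomatic Dichotomy between Convex Bayesian and Dempster/Shafer Updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study calculi of evidence on finite frames without assuming that their states are sets of probabilities or belief functions. We assume that states give subadditive upper probabilities, and that independent states have a commutative, associative product which respects coarsening, marginals, classical chance and total ignorance. We also assume that a state about one proposition is fixed by its probability interval, and that any state is fixed by the intervals it gives alongside independent chance devices. Three results follow. (1) Either the states are closed convex sets of probability functions with the Bayesian (strong) product, or they are exactly the belief functions with Dempster's product. (2) Under three structural conditions on updating, the only possible rule is Bayesian conditionalization in the first case and Dempster conditioning in the second. (3) If every state is fixed by its own intervals, the second case holds, so that Shafer's inequalities of all orders are consequences of the assumptions.

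**1.** Two extensions of classical probability have long competed in the representation of uncertain knowledge. The convex Bayesian keeps a set of probability functions and applies the classical rules to each (Levi, 1980). The follower of Dempster (1967) and Shafer (1976) assigns masses to sets of possibilities and applies Dempster's rules to the masses.

Kyburg (1984) set the two side by side. He showed that a mass function can be represented by a convex set, and that Dempster conditioning gives intervals lying inside the Bayesian ones. He also raised a difficulty. One might wish to treat statistical evidence by the first method and intuitive evidence by the second. But although each method is commutative and associative, a mixture of them may be neither.

Behind this comparison lies a prior question. Why these two theories? They might be two points in a continuum of workable calculi, or fragments of a larger one. We show that, under five assumptions which both satisfy, there are no others. The assumptions mention neither convex sets nor masses. Both representations are derived, along with their rules for independent evidence. Three further conditions then determine their rules for updating.

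One number decides which theory we are in. Take a proposition about which nothing is known, and toss an independent fair coin. What is the upper probability that the coin matches the truth value of the proposition? We prove that it must be 1/2 or 1. The first answer forces the convex Bayesian theory, and the second forces that of Dempster and Shafer.

**2.** The earlier characterizations known to us each aim at one of the theories. Dubois and Prade (1986) and Klawonn and Schwecke (1992) characterize Dempster's rule, taking mass functions as given. Hendon et al. (1996) and Ghirardato (1997) study products of capacities and characterize the product of belief functions. Smets (1997) comes closest to our third result. He derives belief functions from postulates on their refinement and revision, and his postulates exclude the convex Bayesian theory. Our derivation uses no postulate about revision.

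For sets of probabilities there are many notions of independence, surveyed by Couso, Moral and Walley (2000). Cozman (2000) and Zaffalon and Miranda (2015) give conditions that single out the strong product. Gilboa and Schmeidler (1993) characterize updating rules in terms of preferences. Liell-Cock and Staton (2025) exhibit an obstacle to combining coin tosses and ignorance in a commutative programming language, and avoid it by giving names to the sources of ignorance.

Our aim is that of Cox (1946), transferred to interval-valued probability. Classifying products by associativity and invariance has precedents in Muraki (2003), for noncommutative probability, and in Bloch and Fritz (2026), who use invariance to characterize classical product measures. The coin and the unknown proposition are a familiar test case (Walley, 1991; Gelman, 2006). What is new here is that this test has only two possible outcomes, and that its outcome determines the nature of the states as well as the rules.

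**3.** A *frame* is a finite nonempty set. We suppose given:

- for each frame $X$, a set of objects called *states on $X$*;
- for each map $\alpha:X\to Y$ and state $K$ on $X$, an *image* state $\alpha K$ on $Y$, with $\mathrm{id}\,K=K$ and $\beta(\alpha K)=(\beta\alpha)K$;
- for states $K$ on $X$ and $L$ on $Y$, a *product* state $K\boxtimes L$ on $X\times Y$;
- for each state $K$ on $X$ and each $A\subseteq X$, an *upper probability* $K(A)$.

Images describe coarsening and relabeling. The product describes two independent bodies of evidence. The probability interval of $A$ is $[1-K(X\setminus A),\,K(A)]$. We call this structure a *calculus* if it satisfies the following assumptions.

**(A1) Products.** We have $(\alpha\times\beta)(K\boxtimes L)=\alpha K\boxtimes\beta L$. The product is commutative and associative, up to the canonical bijections of frames. The projection of $K\boxtimes L$ on its first frame is $K$.

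**(A2) Upper probabilities.** We have $K(\emptyset)=0$, $K(X)=1$, and $K(A)\le K(A\cup B)\le K(A)+K(B)$. Also $(\alpha K)(C)=K(\alpha^{-1}C)$.

**(A3) Chance and ignorance.** For each probability function $p$ there is a *chance state*, also written $p$, with upper probabilities $p(A)$. Images and products of chance states are the classical ones. There is a state $V$ on $\{0,1\}$ such that $V\boxtimes V$ gives upper probability 1 to each of its four atoms.

**(A4) An interval suffices for one proposition.** Two states on $\{0,1\}$ with the same upper probabilities are equal.

**(A5) Chance devices suffice to tell states apart.** If $K\boxtimes p$ and $K'\boxtimes p$ have the same upper probabilities for every chance state $p$, then $K=K'$.

No continuity is assumed. Nor do we assume that the upper probabilities of a state are compatible with any probability function.

For compact convex sets $S,T$ of nonnegative vectors, let $S\otimes T$ be the convex hull of the products $P\times Q$ with $P\in S$ and $Q\in T$. This is the *strong product*. Call a calculus **convex Bayesian** if there is a one-to-one assignment $K\mapsto S_K$ of nonempty closed convex sets of probability functions, whose range includes every polytope of probability functions, such that
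$$K(A)=\max_{P\in S_K}P(A),\qquad S_{\alpha K}=\alpha S_K,\qquad S_{K\boxtimes L}=S_K\otimes S_L .$$

A *mass function* on $X$ is a probability function on the nonempty subsets of $X$. Call a calculus **Dempster/Shafer** if there is a bijection $K\mapsto m_K$ from its states to all mass functions such that
$$K(C)=\sum_{A\cap C\ne\emptyset}m_K(A),\qquad m_{K\boxtimes L}(A\times B)=m_K(A)\,m_L(B).$$

We write $K^N$ for an $N$-fold product, $c$ for the fair coin on $\{0,1\}$, and $M[\cdots]$ for the upper probability in $M$ of the event described in brackets. By (A1) and (A2) we may reorder factors, discard factors that an event does not mention, and pass to images within any group of factors. We do so without comment.

**4.** We begin with facts that hold in every calculus. By (A2),
$$M(G)=1\quad\text{implies}\quad M(G\cap H)\ge 1-M(H^c).\tag{1}$$

**Lemma 1:**

(a) Let $J$ be a state on $\{0,1\}$. Define a chance state $q$ on $\{0,1,*\}$ by
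$$q(0)=1-J(1),\qquad q(1)=1-J(0),\qquad q(*)=J(0)+J(1)-1.$$
Let $\gamma(w,a)=a$ if $w=*$, and $\gamma(w,a)=w$ otherwise. Then $J=\gamma(q\boxtimes V)$.

(b) $(K\boxtimes L)(A\times B)=K(A)L(B)$. In particular, $V^N$ gives upper probability 1 to every atom.

(c) For chance states $p,p'$ on the same frame,
$$|(K\boxtimes p)(E)-(K\boxtimes p')(E)|\le\max_C|p(C)-p'(C)|.$$

(d) For each $K$ and $A$ there is a probability function $P$ with $P(A)=K(A)$ and $P(C)\le K(C)$ for all $C$.

**Proof:** (a) Subadditivity gives $q(*)\ge0$. For $i=0,1$,
$$\{a=i,\ w\in\{i,*\}\}\ \subseteq\ \{\gamma=i\}\ \subseteq\ \{w\in\{i,*\}\}.$$
Since $V(i)=1$, (1) shows that both outer events have upper probability $q(i)+q(*)=J(i)$. Now apply (A4).

(b) Pass to the images of $K$ and $L$ under the indicators of $A$ and $B$, and represent both by (a). The event lies between $\{a=a'=1,\ w\ne0,\ w'\ne0\}$ and $\{w\ne0,\ w'\ne0\}$. By (A3) and (1), both have upper probability $K(A)L(B)$.

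(c) Choose a joint distribution $r$ of $(\omega,\omega')$ with marginals $p,p'$ such that $r[\omega\ne\omega']$ equals the right side. In $K\boxtimes r$, the events $(x,\omega)\in E$ and $(x,\omega')\in E$ differ only where $\omega\ne\omega'$. Apply subadditivity.

(d) Let $\hat P$ be the empirical distribution of a sequence in $X^N$. Fix $C\subseteq X$, and represent the image of $K$ under the indicator of $C$ by (a). In $q^N\boxtimes V^N$, the number of indices with $\gamma(w_i,a_i)=1$ is at most the number with $w_i\ne0$. Equality holds when every $a_i=1$. The classical law of large numbers, with (b) and (1), gives for each $\varepsilon>0$
$$K^N[\hat P(C)>K(C)+\varepsilon]\to0,\qquad K^N[\hat P(C)\ge K(C)-\varepsilon]\to1.$$
There are finitely many $C$. By subadditivity, for large $N$ some sequence has $\hat P(A)\ge K(A)-\varepsilon$ and $\hat P(C)\le K(C)+\varepsilon$ for all $C$. Take a limit point as $\varepsilon\to0$. ∎

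Define $\rho$ by
$$(c\boxtimes V)[x=a]=\frac{1+\rho}{2}.$$

**Lemma 2:** Either $\rho=0$ or $\rho=1$.

**Proof:** Let $J=\gamma(q\boxtimes V)$ be any state on $\{0,1\}$, with coordinate $t$, and let $y$ be an independent fair coin. The event $y=t$ is the union of $\{w=y\}$ and $\{w=*,\ a=y\}$. Subadditivity and Lemma 1(b) give
$$(c\boxtimes J)[y=t]\ \le\ \frac{1-q(*)}2+q(*)\frac{1+\rho}2\ =\ \frac{1+\rho\,q(*)}2.\tag{2}$$

Now take for $J$ the image of $c\boxtimes V$ under $t=x+a\pmod 2$. Interchanging the faces of the coin shows that $J(0)=J(1)=(1+\rho)/2$. Hence $q(*)=\rho$, and $0\le\rho\le1$. The sum of two independent fair coins modulo 2 is a fair coin, so
$$(c\boxtimes J)[y=t]=(c\boxtimes c\boxtimes V)[y+x=a]=\frac{1+\rho}2.$$
By (2), $\rho\le\rho^2$. ∎

Thus one interval can be produced in two ways: by adding a coin to an unknown truth value, or by consulting the unknown value only part of the time. The two ways can agree only at the extremes.

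**5.** The first extreme yields convex sets.

**Theorem 1:** A calculus with $\rho=0$ is convex Bayesian.

**Proof:** *Step 1: coins are stochastically independent of every state.* Let $P$ be a probability function on $X\times\{0,1\}^n$ that is bounded on every event by $K\boxtimes c^n$. Its second marginal is uniform. Let $A\subseteq X$, and let $H$ contain half the points of $\{0,1\}^n$.

By (2), the event $1_A(x)=1_H(\omega)$ has upper probability at most 1/2. So has its complement, by (2) applied to $X\setminus A$. Both therefore have $P$-probability 1/2, and it follows that $P(A\times H)=P(A\times H^c)$. Thus $P(A\times H)$ is the same for every half $H$. Exchanging one point of $H$ with one outside it shows that $P(A\times\{\omega\})$ does not depend on $\omega$. Hence $P=Q\times c^n$ for some $Q$.

*Step 2: construction of the sets.* Let $S_K$ consist of the probability functions $Q$ such that $Q\times p$ is bounded by $K\boxtimes p$ for every chance state $p$. It is closed and convex. We claim that it is nonempty, and that for all $p$ and $E$,
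$$(K\boxtimes p)(E)=\max_{Q\in S_K}(Q\times p)(E).\tag{3}$$

Fix $p$ and $E$. Take chance states $p_1=p,p_2,\dots,p_k$ and $\varepsilon>0$. For large $n$, each $p_j$ is within $\varepsilon$, on every event, of an image of $c^n$. Apply Lemma 1(d) to $K\boxtimes c^n$ and the preimage of $E$. By Step 1 and Lemma 1(c), we obtain $Q$ with
$$(Q\times p)(E)\ge(K\boxtimes p)(E)-2\varepsilon,\qquad (Q\times p_j)(F)\le(K\boxtimes p_j)(F)+2\varepsilon$$
for all $j$ and $F$. As the list and $\varepsilon$ vary, the compact sets of such $Q$ have the finite intersection property. A common member proves (3).

Every $f:X\to[0,1]$ has the form $f(x)=p\{\omega:(x,\omega)\in E\}$ for some $p$ and $E$. So (3) fixes the maximum expectation of each such $f$, and only one closed convex set can satisfy it. This uniqueness gives
$$S_{\alpha K}=\alpha S_K,\qquad S_p=\{p\},\qquad S_{K\boxtimes p}=S_K\otimes\{p\}.\tag{4}$$
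Equation (3) also gives $K(A)=\max_{Q\in S_K}Q(A)$. By (A5), the assignment is one-to-one.

*Step 3: products with $V$.* Writing $\delta_i$ for a point mass, we claim that
$$S_{V\boxtimes K}=\operatorname{conv}\{\delta_i\times Q: i\in\{0,1\},\ Q\in S_K\}.\tag{5}$$

Let $R\in S_{V\boxtimes K}$ and $A\subseteq X$. Represent the image of $K$ under $1_A$ as $\gamma(q\boxtimes V)$. By (4), the distribution of $(a,1_A(x))$ under $R$ is that of $(a,\gamma(w,a'))$, where $w$ has distribution $q$ and is stochastically independent of $(a,a')$. Since $\gamma=1$ implies $w\ne0$,
$$R(\{i\}\times A)\le R[a=i]\,K(A).$$
Apply this to $R\times p$ and $K\boxtimes p$. For every $f:X\to[0,1]$ we obtain
$$\sum_xR(i,x)f(x)\ \le\ R[a=i]\,\max_{Q\in S_K}\sum_xQ(x)f(x).\tag{6}$$
Thus the conditional distribution of $x$ given $a=i$, when defined, lies in $S_K$. This is one inclusion in (5).

For the other, take $f$ strictly positive. By Lemma 1(b), applied to $V$ and $K\boxtimes p$, some $R$ makes the left side of (6) equal to the maximum appearing on the right. This $R$ must have $R[a=i]=1$. The closed convex set $\{Q:\delta_i\times Q\in S_{V\boxtimes K}\}$ therefore has the same maximum expectations as $S_K$, and equals it.

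*Step 4: all products.* For $K,K'$ on the same frame, let $K\vee K'$ be the image of $V\boxtimes K\boxtimes K'$ under the *selection map* $(a,x_0,x_1)\mapsto x_a$. Apply (5) to $K\boxtimes K'$ and to $K\boxtimes K'\boxtimes L$. This gives
$$S_{K\vee K'}=\operatorname{conv}(S_K\cup S_{K'}),\qquad S_{(K\vee K')\boxtimes L}=\operatorname{conv}(S_{K\boxtimes L}\cup S_{K'\boxtimes L}).\tag{7}$$
So every polytope $W$ of probability functions represents a state $p_1\vee\dots\vee p_k$. By (4) and (7), the product of that state with $L$ is represented by $W\otimes S_L$.

If $S_K\subseteq S_{K'}$, then $K\vee K'=K'$, since the assignment is one-to-one. So (7) gives $S_{K\boxtimes L}\subseteq S_{K'\boxtimes L}$. Hence for polytopes of probability functions $W\subseteq S_K\subseteq W'$,
$$W\otimes S_L\ \subseteq\ S_{K\boxtimes L}\ \subseteq\ W'\otimes S_L.$$
Letting $W$ and $W'$ approach $S_K$ gives $S_{K\boxtimes L}=S_K\otimes S_L$. ∎

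**6.** The other extreme requires two lemmas. They say that a chance factor is averaged out of an event, and that a factor $V$ is projected out.

**Lemma 3:** If $\rho=1$, then for every chance state $p$, state $K$ and family of events $A_y$,
$$(p\boxtimes K)[x\in A_y]=\sum_yp(y)K(A_y).$$
Consequently every state is determined by its own upper probabilities.

**Proof:** Subadditivity and Lemma 1(b) give the inequality $\le$.

For the reverse, first let $J=\gamma(q\boxtimes V)$ be a state on $\{0,1\}$ with coordinate $t$, and let $y$ be a fair coin. The event $y=t$ includes $\{a=y\}\cap\{w\in\{y,*\}\}$. Since $\rho=1$, the event $a=y$ has upper probability 1. By (1),
$$(c\boxtimes J)[y=t]\ge\tfrac12\big(J(0)+J(1)\big).\tag{8}$$

Now take any $K,A_0,A_1$. On $M=c\boxtimes V\boxtimes K$, with coordinates $(z,a,x)$, define
$$t=a\ \text{ if }x\in A_a,\qquad t=z\ \text{ otherwise.}$$
The event $t=i$ includes $\{a=i\}\cap\{z=i\text{ or }x\in A_i\}$. Represent the indicator of $A_i$ as $\gamma(w,a')$, by Lemma 1(a). The last event then includes $\{a=i,\ a'=1\}\cap\{z=i\text{ or }w\ne0\}$. By Lemma 1(b),
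$$M[t=i]\ge\tfrac12\big(1+K(A_i)\big).$$
Hence (8) gives
$$(c\boxtimes M)[y=t]\ge\tfrac12+\tfrac14\big(K(A_0)+K(A_1)\big).$$

On the other hand, if $y=t$ and $y\ne z$, then $x\in A_y$. Since $y+z \pmod 2$ and $y$ are independent fair coins, subadditivity and Lemma 1(b) give
$$(c\boxtimes M)[y=t]\le\tfrac12+\tfrac12\,(c\boxtimes K)[x\in A_y].$$
Comparing the two bounds proves the formula for $p=c$. It follows for $c^n$ by induction, since $c^n\boxtimes K=c\boxtimes(c^{n-1}\boxtimes K)$. It then follows for images of $c^n$, and for every $p$ by Lemma 1(c). The final assertion follows from (A5). ∎

**Lemma 4:** If $\rho=1$, then $(V^n\boxtimes K)[x\in A_a]=K\big(\bigcup_aA_a\big)$ for every family of events indexed by $a\in\{0,1\}^n$.

**Proof:** By induction it suffices to treat $n=1$. The inequality $\le$ is monotonicity. For the reverse we may shrink $A_1$ to $A_1\setminus A_0$. After coarsening, we may then suppose that $K$ is a state on $\{0,1,\bot\}$ and that $A_i=\{i\}$. Put $s=K(\{0,1\})$.

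Let $K'$ be the image of $V\boxtimes K$ under the map sending $(b,x)$ to $x$ if $b=1$, and to $\bot$ otherwise. Then $K'$ agrees with $K$ on subsets of $\{0,1\}$, and $K'(\bot)=1$.

Define a chance state $r$ on the subsets of $\{0,1\}$ by
$$r(\emptyset)=1-s,\quad r(\{0\})=s-K(1),\quad r(\{1\})=s-K(0),\quad r(\{0,1\})=K(0)+K(1)-s.$$
These numbers are nonnegative by (A2). Let $K''$ be the image of $r\boxtimes V^2$ under the map sending $(D,e,b)$ to $e$ if $e\in D$ and $b=1$, and to $\bot$ otherwise. By Lemmas 3 and 1(b), $K''$ has the same upper probabilities as $K'$. So $K''=K'$.

Lemma 3 applied to $r\boxtimes V^3$ now gives
$$s=(V\boxtimes K'')[a=x]=(V\boxtimes K')[a=x]\le(V\boxtimes K)[a=x].\qquad∎$$

**Theorem 2:** A calculus with $\rho=1$ is Dempster/Shafer.

**Proof:** *Step 1: every mass function occurs.* Let $m$ be a mass function on $X$, regarded as a chance state on the nonempty subsets. Choose $n$ and a map $\sigma$ such that $\sigma(A,\cdot)$ carries $\{0,1\}^n$ onto $A$ for each $A$. Put $K_m=\sigma(m\boxtimes V^n)$.

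For $E\subseteq X\times Y$, let $E[A]=\{y:(x,y)\in E\text{ for some }x\in A\}$. Lemmas 3 and 4 give, for every state $L$ on $Y$,
$$(K_m\boxtimes L)(E)=\sum_Am(A)\,L(E[A]).\tag{9}$$
Taking $E=C\times Y$ gives $K_m(C)=\sum_{A\cap C\ne\emptyset}m(A)$.

*Step 2: masses multiply.* By Möbius inversion, any set function vanishing at $\emptyset$ has a unique expansion $C\mapsto\sum_{A\cap C\ne\emptyset}m(A)$, with real coefficients indexed by the nonempty sets. Let $m_K$ be the coefficients of the upper probability of $K$. They sum to 1, but we do not yet know their signs.

Let $m^-$ be a strictly positive mass function. For small $\lambda>0$,
$$m^+=\lambda m_K+(1-\lambda)m^-$$
is also a mass function. Let $r(0)=\lambda$ and $r(1)=1-\lambda$. By Lemma 3, the image of $r\boxtimes K\boxtimes K_{m^-}$ under the selection map has the upper probabilities of $K_{m^+}$, and so equals it. Multiply by $L$ and use Lemma 3 again:
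$$\lambda(K\boxtimes L)(E)+(1-\lambda)(K_{m^-}\boxtimes L)(E)=(K_{m^+}\boxtimes L)(E).$$
By (9),
$$(K\boxtimes L)(E)=\sum_Am_K(A)L(E[A])=\sum_{(A\times B)\cap E\ne\emptyset}m_K(A)\,m_L(B).\tag{10}$$

*Step 3: masses are nonnegative.* We use the tensor power trick. Let $d=2^{|X|}-1$. Give each sequence $(A_1,\dots,A_N)$ of nonempty subsets the weight $\prod_im_K(A_i)$, and call this signed measure $\mu$. For each nonempty $C\subseteq X$ put
$$H_C=\#\{i:A_i\cap C\ne\emptyset\}.$$
For a vector $h=(h_C)$ of $d$ integers, define the event
$$E_h=\{(x_1,\dots,x_N):\ \#\{i:x_i\in C\}\le h_C\text{ for every nonempty }C\}.$$
The box $A_1\times\dots\times A_N$ lies in $E_h$ exactly when $H\le h$ coordinatewise. By (10),
$$\mu\{H\le h\}=1-K^N(X^N\setminus E_h)\in[0,1].$$
Taking differences in each of the $d$ coordinates gives $|\mu\{H=h\}|\le2^d$.

By uniqueness of the expansion in Step 2, $H$ determines how often each subset occurs in the sequence. So all sequences with the same $H$ have the same weight, and there is no cancellation within $\{H=h\}$. Therefore
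$$\Big(\sum_A|m_K(A)|\Big)^N=\sum_h|\mu\{H=h\}|\le2^d(N+1)^d.$$
Take $N$th roots and let $N\to\infty$. We get $\sum_A|m_K(A)|\le1=\sum_Am_K(A)$, so every $m_K(A)\ge0$.

The assignment $K\mapsto m_K$ is one-to-one by Lemma 3, onto by Step 1, and multiplicative by (10). ∎

**Theorem 3:** Every calculus satisfying (A1)–(A5) is convex Bayesian or Dempster/Shafer, and none is both. Conversely, the mass functions form a calculus. So does every class of nonempty closed convex sets of probability functions that contains the polytopes and is closed under images and strong products.

**Proof:** Lemma 2 and Theorems 1 and 2 give the alternative. The strong product has $\rho=0$ and the product of masses has $\rho=1$, so the cases are exclusive.

For the converse, images of mass functions move the mass of $A$ to $\alpha A$. Take for $V$ the mass function concentrated on $\{0,1\}$, or the set of all probability functions on $\{0,1\}$. Then (A1)–(A3) follow directly from the definitions. A mass function is determined by its upper probabilities, which gives (A4) and (A5). A closed convex set on two atoms is an interval, which gives (A4) for sets. Finally, (A5) for sets is the uniqueness noted after (3). ∎

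**7.** We turn to updating. An *updating rule* assigns to each state $K$ on $X$, and each $B\subseteq X$ with $K(B)>0$, a state $K|B$ on the frame $B$. We require three things.

**(U1)** $K|X=K$. If $C\subseteq B$ and $K(C)>0$, then $(K|B)(C)>0$.

**(U2)** $(\alpha K)|B=\alpha(K|\alpha^{-1}B)$, where on the right $\alpha$ is restricted to a map into $B$.

**(U3)** $(K\boxtimes L)|(B\times C)=(K|B)\boxtimes(L|C)$.

The first says that a tautology changes nothing, and that evidence excludes only what it contradicts. The second says that we may coarsen before or after updating. The third says that separate observations on independent subjects may be processed separately. We do not assume Bayes' rule even for chance states.

**Theorem 4:** Let an updating rule satisfy (U1)–(U3).

(a) In a Dempster/Shafer calculus it is Dempster conditioning:
$$m_{K|B}(C)=\frac1{K(B)}\sum_{A\cap B=C}m_K(A)\qquad(\emptyset\ne C\subseteq B).$$

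(b) In a convex Bayesian calculus it is Bayesian conditionalization: $S_{K|B}$ is the closure of $\{P(\cdot\,|B):P\in S_K,\ P(B)>0\}$.

Conversely, these rules satisfy (U1)–(U3), provided in (b) that the class of sets is closed under conditionalization. The polytopes and the class of all closed convex sets both are.

**Proof:** (a) As in Kyburg's Lemma 1, we enlarge the frame by auxiliary propositions. Let $D$ be the state on $B$ with the displayed masses. Let $r$ be the chance state on $\{0,1\}$ with $r(1)=K(B)$. Consider
$$K\boxtimes V\ \text{ with the event }B\times\{1\},\qquad D\boxtimes r\boxtimes V\ \text{ with the event }B\times\{1\}\times\{1\}.$$
Map each frame to $B\cup\{\bot\}$, sending points of the event to their first coordinate and all other points to $\bot$. In both images, for every $C\subseteq B$, the set $C\cup\{\bot\}$ has mass $\sum_{A\cap B=C}m_K(A)$. So the images are the same state. By (U2) and (U3), conditioning it on $B$ gives both $K|B$ and $D|B$. The latter is $D$ by (U1).

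(b) Identify states with their sets. Let $U$ be the set of restrictions to $B$, without renormalization, of the members of $K$. Collapsing $X\setminus B$ to a point and using (U2) shows that $K|B$ depends only on $U$. Write it $\nu(U)$.

The function $\nu$ is defined on every polytope of subprobability vectors other than $\{0\}$. Its domain is closed under images, under $\otimes$, and, by (7), under convex hulls of two sets. If $U$ is itself a state, then $\nu(U)=U$. Conditions (U2) and (U3) give
$$\nu(\alpha U)=\alpha\,\nu(U),\qquad \nu(U\otimes U')=\nu(U)\otimes\nu(U').\tag{11}$$

Two consequences will be used. A stochastic matrix $T$ acts by multiplying by a chance state and taking an image, so $\nu(TU)=T\nu(U)$. And a closed interval $I\subseteq[0,1]$, other than $\{0\}$, is a set of subprobabilities on one point. So $\nu(IU)=\nu(U)$, where $IU=\operatorname{conv}\{ru:r\in I,\ u\in U\}$.

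First let $U=\operatorname{conv}\{0,\delta_0,t\delta_1\}$ with $0<t\le1$. The image of $U\otimes U$ under $(x,y)\mapsto\max(x,y)$ is again $U$. If $\nu(U)$ gives the atom 0 the interval $[l,u]$, then (11) yields $[l,u]=[l^2,u^2]$. By (U1), $u>0$ and $l<1$. Hence $[l,u]=[0,1]$. By rescaling and symmetry,
$$\nu\big(\operatorname{conv}(I_0\delta_0\cup I_1\delta_1)\big)=V\tag{12}$$
for any closed intervals $I_0,I_1\subseteq[0,1]$ other than $\{0\}$.

Now let $U$ be arbitrary. For nonzero $v\in U$, write $|v|$ for its total mass and $\hat v=v/|v|$. Add an atom $*$, and put
$$U'=\operatorname{conv}\big(U\cup\{|v|\delta_*\}\big).$$
Collapsing $B$ to one point, (11) and (12) show that $\delta_*\in\nu(U')$. Let $T$ fix the atoms of $B$ and send $*$ to $\hat v$. Then $TU'=U$, so $\hat v\in\nu(U)$. As $\nu(U)$ is closed, it includes the Bayesian conditional set.

For the reverse inclusion, let $W$ be a polytope of probability functions on $B$ containing every $\hat v$. Put $I=\{|v|:v\in U\}$, so that $U\subseteq IW$. The selection map carries $V\otimes U\otimes W$ to $\operatorname{conv}(U\cup IW)=IW$. Applying (11),
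$$W=\nu(IW)=\operatorname{conv}\big(\nu(U)\cup W\big).$$
Thus $\nu(U)\subseteq W$. The Bayesian conditional set is closed and convex, so it is the intersection of all such $W$. This proves (b).

For the converse, (U1) is clear for both rules. For Dempster conditioning, (U2) follows from $\alpha(A\cap\alpha^{-1}B)=\alpha A\cap B$, and (U3) from intersecting rectangles factor by factor. For Bayesian conditionalization, (U2) and (U3) hold for individual probability functions and their products, and conditioning a mixture gives a mixture of the conditionals. Taking convex hulls and closures finishes the proof. ∎

Two bodies of evidence on the same frame are combined by forming $K\boxtimes L$ and learning that the two coordinates agree. Theorems 3 and 4 determine this operation whenever the diagonal has positive upper probability. It is either Dempster's rule of combination, or the rule that takes the closed convex hull of the normalized products $P(x)Q(x)$. Uncertain evidence that is given as a state is therefore covered too.

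**Corollary:**

(1) If a calculus has even one state whose lower probabilities are not a belief function, it is convex Bayesian.

(2) If (A1)–(A3) hold and every state is determined by its own upper probabilities, then the states are exactly the belief functions, with Dempster's product.

**Proof:** Part (1) is immediate from Theorem 3. In (2), both (A4) and (A5) follow from the hypothesis. The convex Bayesian case is impossible, because distinct polytopes can give the same intervals. An example is the hull of all permutations of $(0,\frac13,\frac23)$, compared with the hull of its three cyclic shifts. ∎

Part (2) supplies a reason for Shafer's infinite list of inequalities.¹ If intervals are to be the whole state, every one of those inequalities is needed for independent evidence to be combined in accordance with (A1)–(A3).

**8.** We can now return to mixed evidence. Consider a ticket that pays a dollar if a fair coin matches a wholly unknown truth value. The convex Bayesian values it at exactly fifty cents. Dempster's product gives it the interval $[0,1]$. A compromise such as $[\frac14,\frac34]$ may look attractive, but no calculus satisfying (A1)–(A5) contains it.

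Nor can we take the narrower product from one theory and the narrower conditioning from the other. By Theorem 4, each product brings its own updating rule. The sharper conditional intervals that Kyburg found in Dempster's theory are paid for by wider intervals before conditioning.

A third theory must therefore give up an assumption. The following examples show what some of the assumptions exclude.

*Without (A4), a mixture exists.* Take finite nonempty sets of mass functions as states. Form images and products member by member, and let $K(A)$ be the largest plausibility. Identify states that agree alongside every chance state. By (9), this identification respects products. Every assumption but (A4) holds. The vacuous mass function and the pair $\{\delta_0,\delta_1\}$ both give the interval $[0,1]$, yet they match a coin with upper probabilities 1 and 1/2. So a commutative and associative mixture is possible, but an interval no longer tells us what is known about a proposition.

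*Without (A5), quantum measurements qualify.* Let a state be a family of positive semidefinite matrices, indexed by the frame and summing to the identity. Let $K(A)$ be the largest eigenvalue of the sum over $A$. Use tensor products, and identify states that agree alongside every state. Then (A1)–(A3) hold and $\rho=0$. So does (A4): a two-outcome factor can be diagonalized, and by convexity only its extreme eigenvalues matter. But in the experiment of Clauser et al. (1969), with fair settings, the winning event has upper probability $(2+\sqrt2)/4$. A strong product allows at most 3/4.

*Without the condition on $V\boxtimes V$, ignorance can be diluted.* Take the centrally symmetric closed convex sets of probability functions. For sets $S,T$ with centers $P,Q$, let the product be the convex hull of $S\otimes\{Q\}$ and $\{P\}\otimes T$. The other assumptions hold, and the interval $[0,1]$ is a state. But its square gives each atom upper probability 1/2.

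These results do not choose between the two theories. They show that, on finite frames and under the stated assumptions, (1) there are only these two, apart from the Bayesian's freedom to admit sets other than polytopes, (2) each has only one possible updating rule, and (3) the choice between them is settled by the value of a single bet.

**Note**

1. Theorem 2 of Kyburg (1984) asserts that the inequality for two events already makes a lower envelope a belief function. This is not so; the orders of monotonicity introduced by Choquet (1954) are distinct. On three atoms, the set of probability functions giving each atom at most 1/2 satisfies the two-event inequality, but its Möbius inverse assigns $-1/2$ to the whole frame. We make no use of that theorem.

**References**

Bloch, V., and T. Fritz (2026), "Naturality Characterizes Product Measures and Relative Product Measures," arXiv:2609.15909.

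Choquet, G. (1954), "Theory of Capacities," *Annales de l'Institut Fourier* 5, 131–295.

Clauser, J. F., M. A. Horne, A. Shimony and R. A. Holt (1969), "Proposed Experiment to Test Local Hidden-Variable Theories," *Physical Review Letters* 23, 880–884.

Couso, I., S. Moral and P. Walley (2000), "A Survey of Concepts of Independence for Imprecise Probabilities," *Risk, Decision and Policy* 5, 165–181.

Cox, R. T. (1946), "Probability, Frequency and Reasonable Expectation," *American Journal of Physics* 14, 1–13.

Cozman, F. G. (2000), "Separation Properties of Sets of Probability Measures," *Proceedings UAI* 16; arXiv:1301.3845.

Dempster, A. P. (1967), "Upper and Lower Probabilities Induced by a Multivalued Mapping," *Annals of Mathematical Statistics* 38, 325–339.

Dubois, D., and H. Prade (1986), "On the Unicity of Dempster Rule of Combination," *International Journal of Intelligent Systems* 1, 133–142.

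Gelman, A. (2006), "The Boxer, the Wrestler, and the Coin Flip," *The American Statistician* 60, 146–150.

Ghirardato, P. (1997), "On Independence for Non-Additive Measures, with a Fubini Theorem," *Journal of Economic Theory* 73, 261–291.

Gilboa, I., and D. Schmeidler (1993), "Updating Ambiguous Beliefs," *Journal of Economic Theory* 59, 33–49.

Hendon, E., H. J. Jacobsen, B. Sloth and T. Tranæs (1996), "The Product of Capacities and Belief Functions," *Mathematical Social Sciences* 32, 95–108.

Klawonn, F., and E. Schwecke (1992), "On the Axiomatic Justification of Dempster's Rule of Combination," *International Journal of Intelligent Systems* 7, 469–478.

Kyburg, H. E., Jr. (1984), "Bayesian and Non-Bayesian Evidential Updating," TR 139, University of Rochester.

Levi, I. (1980), *The Enterprise of Knowledge*, MIT Press, Cambridge, MA.

Liell-Cock, J., and S. Staton (2025), "Compositional Imprecise Probability," *Proceedings of the ACM on Programming Languages* 9 (POPL); arXiv:2405.09391.

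Muraki, N. (2003), "The Five Independences as Natural Products," *Infinite Dimensional Analysis, Quantum Probability and Related Topics* 6, 337–371.

Shafer, G. (1976), *A Mathematical Theory of Evidence*, Princeton University Press, Princeton, NJ.

Smets, P. (1997), "The Normative Representation of Quantified Beliefs by Belief Functions," *Artificial Intelligence* 92, 229–242.

Walley, P. (1991), *Statistical Reasoning with Imprecise Probabilities*, Chapman and Hall, London.

Zaffalon, M., and E. Miranda (2015), "Desirability and the Birth of Incomplete Preferences," arXiv:1506.00529.
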